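# Finitely many switching points and exponential convergence of hp-FEM for box constrained boundary control problems on polygons with analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear-quadratic elliptic boundary control problems on plane polygons with pointwise bounds on the control, a regularization parameter $\alpha>0$ and piecewise analytic data. The diffusion coefficient is scalar and may jump by constant factors. The known proof of exponential convergence of hp-finite elements assumes that the optimal control has finitely many switching points and that the mesh is refined towards them. Both assumptions are removed.

- The number of switching points is always finite. This is proved for Neumann, Robin and interface control, and for Dirichlet control of the Poisson equation. Neither convexity of the domain nor strict complementarity is required.
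- For Neumann, Robin and interface control, an adaptive hp-method that knows neither the number nor the position of these points has the error $O(\exp(-\mu N^{1/3}))$ with $N$ unknowns.

The constants depend on the data and on $\alpha$. The main tool is a bound for the positive part of a function in norms defined by its analytically continued Mellin transform.

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon and let $\Sigma$ be the union of the edges of a fixed triangulation of $\Omega$. The subject of this paper is the minimization of

$$
J(y,u)=\frac12\int_\Omega\omega\,(y-y_d)^2\,dx+\frac12\int_\Sigma\omega_\Sigma\,(y-y_\Sigma)^2\,ds+\frac\alpha2\int_{\Gamma_C}u^2\,ds, \tag{1}
$$

where the state $y\in\mathbb Y:=\{v\in H^1(\Omega):v|_{\Gamma_D}=0\}$ solves

$$
\mathfrak a(y,v):=\int_\Omega(D\nabla y\cdot\nabla v+cyv)\,dx+\int_\Sigma c_\Sigma yv\,ds=\int_\Omega fv\,dx+\int_\Sigma f_\Sigma v\,ds+\int_{\Gamma_C}uv\,ds \tag{2}
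$$

for all $v\in\mathbb Y$, and the control satisfies

$$
u_a\le u\le u_b\quad\text{on }\Gamma_C\subset\Sigma. \tag{3}
$$

This covers Neumann, Robin and interface control, with observation in the domain, in subdomains or on edges. The data are piecewise analytic in the sense of Assumption 2.1.

Beuchler and Hofer [7] construct fast solvers for hp-discretizations of control problems without inequality constraints. They point out that such constraints can cause additional singularities. For (1)–(3), these lie at the switching points, where a bound becomes active or inactive. The boundary concentrated FEM avoids locating them by refining along the whole boundary or interface, and it converges at an algebraic rate [8, 9, 26].

Wachsmuth and Wurst [25], see also [27], proved exponential convergence of hp-FEM for Neumann control. They assume that there are finitely many switching points and use meshes refined towards them. Similar hypotheses underlie higher order error estimates for the h-version, see [5, 19] for Neumann control and [3] for Dirichlet control. Recent hp-solvers for inequality constraints are given in [22]. For semilinear equations with a polynomial nonlinearity, where the singular points are known, polylogarithmic complexity is proved in [12].

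We prove that the finiteness hypothesis always holds under Assumption 2.1 (Theorem 3.4). The same is true for Dirichlet control of the Poisson equation with piecewise analytic data (Theorem 3.6). For (1)–(3) we then give an adaptive method with the error bound $C\exp(-\mu N^{1/3})$ (Theorem 5.2). This is the classical hp-rate for linear problems on polygons [23]. We are not aware of an earlier proof of either result.

The difficulty is that the adjoint state is analytic only between switching points, so analyticity does not prevent them from accumulating. At an accumulation point, a switching function on one edge vanishes to infinite order, while the state and the adjoint state need not vanish at all. The usual unique continuation theorems therefore do not apply directly.

Our proof first shows that the solution has a complete expansion in real powers and logarithms at every point of $\Gamma_C$. Hence a switching function either has a fixed sign near the point or vanishes there to infinite order. In the first case, taking its positive part is a linear operation. In the second case, Plancherel's identity holds on every vertical line of the Mellin plane. In both cases the nonlinear terms obey the same estimate as linear terms of lower order. A recursion over vertical lines then shows that a switching function with a zero of infinite order vanishes near that zero.

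The Mellin technique is due to Kondrat'ev [17], and estimates on lines between eigenvalues are a classical route to unique continuation [1]. Kaiser [15] proved quasianalyticity at corners for the linear Dirichlet problem. Small divisors in corner expansions are discussed in [10]. For Signorini problems, finiteness of the number of contact intervals was obtained by other methods in [4, 18].

Section 2 states the assumptions and the optimality system. Section 3 treats the switching points. Section 4 introduces the discretization, and Section 5 analyzes the adaptive method.

We write $w^+=\max(w,0)$, $\langle s\rangle=(1+|s|^2)^{1/2}$, and $\langle\cdot,\cdot\rangle_C$, $\|\cdot\|_C$ for the scalar product and norm of $L_2(\Gamma_C)$. The generic constants $C,\mu>0$ may depend on the data and on $\alpha$.

## 2 Setting of the problem

Let $\mathcal T_0$ be the fixed conforming triangulation. A function on $\Omega$ or on $\Sigma$ is *piecewise analytic* if, on each triangle or edge of $\mathcal T_0$, it extends analytically to a neighborhood of the closure.

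**Assumption 2.1.**

1. *$\Omega$ is a bounded Lipschitz polygon. The sets $\Gamma_D\subset\partial\Omega$ and $\Gamma_C\subset\Sigma$ are unions of closed edges of $\mathcal T_0$ and have no edge in common.*
2. *All coefficients and data in (1)–(3) are piecewise analytic. Moreover, $\alpha>0$, $\omega\ge0$, $\omega_\Sigma\ge0$ and $\inf(u_b-u_a)>0$.*
3. *$D=D_0D_1$, where $D_0>0$ is constant on each triangle and $D_1$ is piecewise analytic, continuous and positive on $\overline\Omega$.*
4. *The form $\mathfrak a$ is coercive on $\mathbb Y$.*

Item 3 includes analytic and piecewise constant coefficients. Put

$$
\mathfrak m(y,v)=\int_\Omega\omega yv\,dx+\int_\Sigma\omega_\Sigma yv\,ds,
$$

$$
F(v)=\int_\Omega fv\,dx+\int_\Sigma f_\Sigma v\,ds,\qquad F_d(v)=\int_\Omega\omega y_dv\,dx+\int_\Sigma\omega_\Sigma y_\Sigma v\,ds .
$$

The problem has a unique solution. With the adjoint state $q\in\mathbb Y$, it is characterized by

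$$
\mathfrak a(y,v)=F(v)+\langle u,v\rangle_C,\qquad \mathfrak a(q,v)=F_d(v)-\mathfrak m(y,v)\qquad\forall v\in\mathbb Y, \tag{4}
$$

$$
u=\Pi z:=\max(u_a,\min(z,u_b)),\qquad z=q/\alpha, \tag{5}
$$

see [24]. In terms of the *switching functions* $w_a=u_a-z$ and $w_b=z-u_b$, formula (5) reads

$$
u=z+w_a^+-w_b^+. \tag{6}
$$

By Gröger's theorem [11], there is $\beta>2$ such that right-hand sides in $L_2(\Omega)$ and $L_2(\Sigma)$ are mapped boundedly to solutions in $W^{1,\beta}(\Omega)$. In particular, $y$ and $q$ are Hölder continuous on $\overline\Omega$.

**Definition 2.2.** A point of $\Gamma_C$ that is not a vertex of $\mathcal T_0$ is a *switching point* if it has no neighborhood in $\Gamma_C$ on which both $\operatorname{sign}w_a$ and $\operatorname{sign}w_b$ are constant.

We also need the linear systems obtained by fixing the active sets. A *labeling* is a function $\ell:\Gamma_C\to\{a,0,b\}$ that is constant on each of finitely many segments. Its *breakpoints* are its jumps in the interior of the edges of $\mathcal T_0$. The set $X(\ell)$ consists of the breakpoints and the vertices of $\mathcal T_0$. Let $u[\ell,z]$ equal $u_a$, $z$ or $u_b$ where $\ell$ equals $a$, $0$ or $b$, respectively.

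Denote by $(y^\ell,q^\ell)$ the solution of (4) with the control $u[\ell,q^\ell/\alpha]$. It exists and is unique, because this is the optimality system for (1), (2) with the control prescribed on $\{\ell\ne0\}$ and free elsewhere.

**Lemma 2.3.** *Under Assumption 2.1, every labeling satisfies*

$$
\|y-y^\ell\|_{H^1}+\|q-q^\ell\|_{H^1}\le C\,\|u-u[\ell,z]\|_{L_{4/3}(\Gamma_C)}. \tag{7}
$$

*For $v\in\{y^\ell,q^\ell\}$, all $k\ge0$ and all $x$ in the interior of a triangle of $\mathcal T_0$,*

$$
\|v\|_{W^{1,\beta}(\Omega)}\le C,\qquad |\nabla^kv(x)|\le C^{k+1}k!\,\operatorname{dist}(x,X(\ell))^{-k}. \tag{8}
$$

*The constants do not depend on $\ell$.*

*Proof.* Let $\phi=u-u[\ell,z]$, $e_y=y-y^\ell$ and $e_q=q-q^\ell$, and let $\chi$ be the indicator function of $\{\ell=0\}$. Then

$$
\mathfrak a(e_y,v)=\langle\phi+\chi e_q/\alpha,v\rangle_C,\qquad\mathfrak a(e_q,v)=-\mathfrak m(e_y,v).
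$$

The second equation gives $\|e_q\|_{H^1}^2\le C\mathfrak m(e_y,e_y)$. Testing the two equations with $e_q$ and $e_y$, respectively, gives

$$
\mathfrak m(e_y,e_y)+\alpha^{-1}\|\chi e_q\|_C^2=-\langle\phi,e_q\rangle_C\le C\|\phi\|_{L_{4/3}}\|e_q\|_{H^1}.
$$

This bounds $e_q$, and the first equation then bounds $e_y$. So (7) holds. Since $\phi$ is bounded uniformly in $\ell$, Gröger's theorem gives the first part of (8).

A disc around $x$ whose radius is a small fixed multiple of $\operatorname{dist}(x,X(\ell))$ meets at most one edge of $\mathcal T_0$ and contains no breakpoint. Scale it to unit size. There $(y^\ell,q^\ell)$ is a uniformly bounded solution of a linear system with principal part $-D\Delta$ and with Dirichlet, Neumann or transmission conditions. All couplings are of lower order, and all data satisfy uniform analytic bounds. A transmission problem becomes a boundary value problem by reflection.

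Solutions of elliptic systems with complementing boundary conditions and analytic data are analytic up to the boundary. Their local bounds depend only on the ellipticity, the bounds for the data and the size of the solution [21, Section 6.6], see also [20, Section 5.5]. Scaling back proves (8). □

## 3 The switching points of the optimal control

### 3.1 Expansions and continued norms

In this subsection, functions of $t\in\mathbb R$ vanish for $t<0$ and satisfy $e^{\rho t}v\in L_2(\mathbb R)$ for some real $\rho$. The transform

$$
\hat v(s)=\int_0^\infty e^{st}v(t)\,dt
$$

is then holomorphic for $\operatorname{Re}s<\rho$.

An *exponential polynomial* is a finite linear combination of functions $t^je^{-\lambda t}$ with $j\in\mathbb N_0$ and **real** $\lambda$. For $\sigma\le\infty$, we write $v\in\mathcal E_\sigma$ if, for each $\rho<\sigma$, there is an exponential polynomial $E$ with $e^{\rho t}(v-E)\in L_2(0,\infty)$.

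A meromorphic function $g$ on $\{\operatorname{Re}s<\sigma\}$ is *tame* if its poles are real and

$$
\sup_{\rho'\le\rho}\int_{|\tau|\ge1}|g(\rho'+i\tau)|^2\,d\tau<\infty\qquad\text{for all }\rho<\sigma. \tag{9}
$$

**Lemma 3.1.** *$v\in\mathcal E_\sigma$ holds if and only if $\hat v$ has a tame continuation to $\{\operatorname{Re}s<\sigma\}$.*

*Proof.* The transform of $t^je^{-\lambda t}$ is $j!\,(\lambda-s)^{-j-1}$. By the Paley–Wiener theorem, $e^{\rho t}R\in L_2(0,\infty)$ holds if and only if $\hat R$ is holomorphic for $\operatorname{Re}s<\rho$ with uniformly bounded $L_2$ norms on vertical lines. For one implication, apply this to $R=v-E$. For the other, apply it to $\hat v$ minus its principal parts at the finitely many poles in $\{\operatorname{Re}s\le\rho\}$. □

For $v\in\mathcal E_\infty$, the continued transform defines

$$
[v]_\sigma=\Big(\frac1{2\pi}\int_{\mathbb R}|\hat v(\sigma+i\tau)|^2\,d\tau\Big)^{1/2}\in[0,\infty].
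$$

We call $v$ *flat* if $\hat v$ has no poles. In that case $e^{\sigma t}v\in L_2$ for every $\sigma$, and

$$
[v]_\sigma=\|e^{\sigma t}v\|_{L_2}. \tag{10}
$$

Fix a smooth nondecreasing function $\eta$ with $\eta=0$ for $t\le0$ and $\eta=1$ for $t\ge1$. A function with values in a Hilbert space is *elementary* if it has the form

$$
G=H+\eta\sum_{k\ge0}g_ke^{-kt},\qquad |g_k|\le C2^{-k},
$$

where $H\in L_2(0,\infty)$ has bounded support. Integration by parts gives $|\hat\eta(s)|\le e^{(\operatorname{Re}s)^+}/|s|$. Hence $\hat G(s)=\hat H(s)+\sum_kg_k\hat\eta(s-k)$ is tame on $\mathbb C$, and

$$
[G]_\sigma\le C^{1+\sigma^+}/\operatorname{dist}(\sigma,\mathbb Z). \tag{11}
$$

The next lemma is the key to the treatment of the constraints.

**Lemma 3.2.** *Let $w$ be real valued.*

1. *If $w\in\mathcal E_\sigma$, then $w^+\in\mathcal E_\sigma$.*
2. *Let $w\in\mathcal E_\infty$, and assume that for some $\gamma\in(0,1)$*
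$$
\|w\|_{C^\gamma[t,t+1]}\le Ce^{Ct},\qquad t\ge0. \tag{12}
$$
*Then either $w$ is flat, or there are $\lambda,T$ with $|w(t)|\ge e^{-\lambda t}$ for $t\ge T$. In both cases there is a constant $C$, independent of $\sigma$, with*
$$
[w^+]_\sigma\le[w]_\sigma+C^{1+\sigma^+}\qquad\text{for all }\sigma\in\mathbb R. \tag{13}
$$

*Proof.* 1. The exponential polynomial $E$ may be taken real valued. Its exponents are real, so it has a fixed sign for large $t$. Thus $E^+$ eventually coincides with $E$ or with $0$. The claim follows from $|w^+-E^+|\le|w-E|$.

2. If $w$ is flat, then so is $w^+$, and (10) gives $[w^+]_\sigma\le[w]_\sigma$.

Otherwise, let $\lambda_0$ be the smallest pole of $\hat w$. For all $\rho>\lambda_0$, the corresponding exponential polynomials $E$ have the same leading term $c_0t^je^{-\lambda_0t}$ with $c_0\ne0$. On $[t,t+1]$, the remainder $R=w-E$ satisfies

$$
\|R\|_{L_2}\le C_\rho e^{-\rho t},\qquad\|R\|_{C^\gamma}\le C_\rho e^{C't},
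$$

where $C'$ does not depend on $\rho$. We use the interpolation inequality

$$
\|R\|_{L_\infty}\le C\|R\|_{L_2}^{\vartheta}\|R\|_{C^\gamma}^{1-\vartheta},\qquad\vartheta=\frac{2\gamma}{2\gamma+1}.
$$

For one sufficiently large $\rho$, it gives $R(t)=o(e^{-\lambda_0t})$. So $w$ has a fixed sign for $t\ge T$, and the lower bound holds with $\lambda=\lambda_0+1$. Consequently $w^+$ differs from $w$ or from $0$ by a fixed function in $L_2(0,T)$. This proves (13). □

Let $\Lambda\subset\mathbb R$ contain $\mathbb Z$ and have at most $C(1+n)$ points in $[-n,n]$ for every $n$. For $s\in\mathbb C$, put $d(s)=\min(1,\operatorname{dist}(s,\Lambda))$. Note that $d(s)\ge d(\operatorname{Re}s)$, and that $d(s)=1$ for $|\operatorname{Im}s|\ge1$.

**Proposition 3.3.** *Let $w_1,\dots,w_L\in\mathcal E_\infty$ be real valued and satisfy (12). Let $B:\mathbb R\to[0,\infty]$ be bounded on $(-\infty,-2]$, with $[w_l]_\sigma\le B(\sigma)$ for all $l$ and $\sigma$. Assume that for all $\sigma>-2$ outside $\Lambda$*

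$$
B(\sigma)\le\frac C{d(\sigma)^3}\Big(C^{1+\sigma^+}+\sup_{k\in\mathbb N,\,k\ge1}\Big(B(\sigma-k)+\sum_l[w_l^+]_{\sigma-k}\Big)\Big). \tag{14}
$$

*Then there is $\lambda$ such that each $w_l$ either vanishes for all large $t$, or satisfies $|w_l(t)|\ge e^{-\lambda t}$ for all large $t$.*

*Proof.* By Lemma 3.2, it suffices to show that a flat $w_l$ vanishes for large $t$. By (13), the terms $[w_l^+]_{\sigma-k}$ can be omitted from (14) after enlarging $C$. Induction on $n\ge1$ then gives

$$
B(\sigma)\le C_1^n\prod_{k=0}^{n-1}d(\sigma-k)^{-3}\qquad\text{for }n-3<\sigma\le n-2.
$$

The small divisors are controlled by averaging. Each point of $\Lambda$ contributes a bounded amount to the integral of $\log(1/d)$. Therefore

$$
\int_{n-3}^{n-2}\sum_{k=0}^{n-1}\log\frac1{d(\sigma-k)}\,d\sigma=\int_{-2}^{n-2}\log\frac1{d(\sigma)}\,d\sigma\le Cn.
$$

So there are $\sigma_n\in(n-3,n-2]$ with $B(\sigma_n)\le C_2^n$. If $w_l$ is flat, then (10) yields, for $n\ge3$,

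$$
\|w_l\|_{L_2(T,\infty)}\le e^{-\sigma_nT}[w_l]_{\sigma_n}\le e^{-(n-3)T}C_2^n.
$$

For $T>\log C_2$, the right-hand side tends to zero. □

### 3.2 Neumann, Robin and interface control

**Theorem 3.4.** *Let Assumption 2.1 hold. Let $x^0\in\Gamma_C$, let $S\subset\Gamma_C$ be a segment starting at $x^0$, and let $w\in\{w_a,w_b\}$. Then one of the following holds for all $x\in S\setminus\{x^0\}$ close to $x^0$:*

$$
w(x)=0,\qquad\text{or}\qquad|w(x)|\ge|x-x^0|^\lambda\ \text{ with a fixed }\lambda>0. \tag{15}
$$

*In particular, the optimal control has only finitely many switching points.*

*Proof.* By (15) and the continuity of $w$ on each edge, every point of $\Gamma_C$ has a punctured neighborhood without switching points. So the last statement follows by compactness. We prove (15) in four steps.

1. **The equation on a cylinder.** Write $x=x^0+r(\cos\theta,\sin\theta)$ with $r=r_0e^{-t}$ and a small $r_0$. The angle ranges over $I$, which is an interval if $x^0\in\partial\Omega$ and the circle otherwise. Near $x^0$, the set $\Sigma$ consists of rays $\theta=\theta_j$, $j\ge1$.

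   Let $V$ be the space of functions in $H^1(I)$ that vanish at the angles of the Dirichlet rays. Define $A:V\to V'$ by $\langle A\phi,\psi\rangle=\int_ID_0\phi'\psi'\,d\theta$.

   Replace $v$ by $v/D_1$ in (4). The principal part becomes $\int D_0\nabla y\cdot\nabla v\,dx$, and a first order term with a piecewise analytic coefficient appears. The principal part is invariant under the change to $(t,\theta)$. All other terms gain a factor $r$ or $r^2$.

   Put $U=\eta\cdot(y,q)$. Let $W=(w_1,\dots,w_L)$ collect the functions $\eta w_a$ and $\eta w_b$ on all rays that belong to $\Gamma_C$. With (6), we obtain in the weak sense on $\mathbb R\times I$
$$
-D_0\partial_t^2U+AU=P\partial_tU+Q\partial_\theta U+RU+G_0+\sum_{j\ge1}\delta_{\theta_j}\big(S_jU(\cdot,\theta_j)+T_jW^++G_j\big). \tag{16}
$$
   The matrices $P,Q,R,S_j,T_j$ are power series in $e^{-t}$ **without constant term**. For small $r_0$, their $k$-th coefficients are bounded by $C2^{-k}$, uniformly in $\theta$.

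   The function $G=(G_0,G_1,\dots)$ is elementary, with $G_0$ taking values in $L_2(I)$. Indeed, it consists of the data and of the terms containing $\eta'$ or $\eta''$, which lie in $L_2((0,1)\times I)$. Since $y$ and $q$ are bounded and have finite energy, $e^{\rho t}U\in H^1(\mathbb R\times I)$ for $\rho<0$. Their Hölder continuity gives (12) for all $w_l$.

2. **The resolvent.** Let $Ae_n=\lambda_n^2D_0e_n$ with $\lambda_n\ge0$, where the $e_n$ form an orthonormal basis of $L_2(I,D_0\,d\theta)$. By the min-max principle, the counting function of the $\lambda_n$ grows at most linearly. So we may take $\Lambda=\mathbb Z\cup\{\pm\lambda_n\}$. Put
$$
|\phi|_s^2=\|\phi'\|_{L_2(I)}^2+\langle s\rangle^2\|\phi\|_{L_2(I)}^2 .
$$
   The multiplicative trace inequality gives
$$
|\phi(\theta_j)|\le C\langle s\rangle^{-1/2}|\phi|_s. \tag{17}
$$
   By the triangle inequality,
$$
|\lambda_n^2-s^2|\ge\max(\lambda_n,|s|)\,\min_\pm|\lambda_n\pm s| . \tag{18}
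$$
   Distinguishing $\lambda_n\ge2\langle s\rangle$ from $\lambda_n<2\langle s\rangle$, and using $|s|\ge d(s)$, we find
$$
\frac{\lambda_n^2+\langle s\rangle^2}{|\lambda_n^2-s^2|}\le\frac{C\langle s\rangle}{d(s)^2}.
$$
   Suppose that $(A-s^2D_0)\phi=h_0+\sum_{j\ge1} h_j\delta_{\theta_j}$. By (17), the norm of the right-hand side dual to $|\cdot|_s$ is at most $C(\langle s\rangle^{-1}\|h_0\|_{L_2}+\langle s\rangle^{-1/2}\sum_{j\ge1}|h_j|)$. Expansion in the $e_n$ therefore yields
$$
\langle s\rangle^{-1/2}|\phi|_s\le\frac C{d(s)^2}\Big(\langle s\rangle^{-1/2}\|h_0\|_{L_2(I)}+\sum_{j\ge1}|h_j|\Big). \tag{19}
$$

3. **Continuation to the whole plane.** Transform (16) for $\operatorname{Re}s<0$. The derivative $\partial_t$ becomes $-s$, and multiplication by $e^{-kt}$ becomes the shift $s\mapsto s-k$. Thus
$$
\hat U(s)=(A-s^2D_0)^{-1}\Big(h_0(s)+\sum_{j\ge1}h_j(s)\delta_{\theta_j}\Big), \tag{20}
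$$
   where the $h_j(s)$ involve only $\hat G(s)$ and the values of $\hat U$ and $\widehat{W^+}$ at $s-1,s-2,\dots$.

   Put $\nu(s)=\langle s\rangle^{-1/2}|\hat U(s)|_s$. From (17), (19) and $\langle s-k\rangle\le(1+k)\langle s\rangle$ we get
$$
\nu(s)\le\frac C{d(s)^2}\Big(|\hat G(s)|+\sum_{k\ge1}k2^{-k}\big(\nu(s-k)+|\widehat{W^+}(s-k)|\big)\Big). \tag{21}
$$
   The tails of all series converge locally uniformly, because $\nu$ and $\widehat{W^+}$ are bounded for $\operatorname{Re}s\le-1$.

   We claim that, for every integer $n\ge0$, the function $\hat U$ is meromorphic on $\{\operatorname{Re}s<n\}$ with real poles, and that $\nu$ satisfies (9) there. For $n=0$ this follows from Plancherel's identity.

   Assume the claim for $n$. By (17) and Lemma 3.1, the traces $U(\cdot,\theta_j)$ belong to $\mathcal E_n$. Each $w_l$ is a multiple of a component of such a trace plus an elementary function, so $w_l\in\mathcal E_n$. Lemma 3.2 gives $w_l^+\in\mathcal E_n$. Now (20) continues $\hat U$ to $\{\operatorname{Re}s<n+1\}$ with real poles, and (21) gives (9). This proves the claim. Hence $w_l\in\mathcal E_\infty$, and (21) holds for all nonreal $s$.

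4. **Conclusion.** Define
$$
B(\sigma)=\|\nu(\sigma+i\,\cdot)\|_{L_2(\mathbb R)}+\sum_l[w_l]_\sigma .
$$
   This function is bounded for $\sigma\le-2$. By (11) and (17),
$$
[w_l]_\sigma\le C\|\nu(\sigma+i\,\cdot)\|_{L_2(\mathbb R)}+C^{1+\sigma^+}/d(\sigma).
$$
   Taking the $L_2$ norm of (21) along $\operatorname{Re}s=\sigma$ and using (11) again gives (14). Proposition 3.3 now implies (15). □

**Corollary 3.5.** *Let Assumption 2.1 hold.*

1. *There is a labeling $\ell^*$ with $u=u[\ell^*,z]$. Hence $y$ and $q$ satisfy the analytic estimates (8) with the finite set $X(\ell^*)$.*
2. *There is $\kappa\in(0,1]$ such that, for $w\in\{w_a,w_b\}$ and all $\tau>0$,*
$$
\operatorname{meas}\{x\in\Gamma_C:0<|w(x)|\le\tau\}\le C\tau^\kappa. \tag{22}
$$
3. *On each edge of $\Gamma_C$, each switching function either vanishes identically or has finitely many zeros.*

*Proof.* Items 1 and 2 follow from (15) by compactness. For item 3, let $w$ vanish on one side of an interior point $x^0$ of an edge. By (15), it does not change sign near $x^0$, and the other switching function is negative there. So one label describes $u$ in a neighborhood of $x^0$. By Lemma 2.3, $w$ is analytic at $x^0$ and thus vanishes on both sides. It follows that the set of points near which $w$ vanishes is open and closed in the open edge. If this set is empty, (15) leaves only finitely many zeros. □

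### 3.3 Dirichlet control

Let now $\Gamma_C=\partial\Omega$. Consider the minimization of $\frac12\|y-y_d\|_{L_2(\Omega)}^2+\frac\alpha2\|u\|_C^2$ subject to (3) and

$$
-\Delta y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\partial\Omega. \tag{23}
$$

Equation (23) is understood by transposition: $\int_\Omega yg\,dx=\int_\Omega fv\,dx-\langle u,\partial_nv\rangle_C$ whenever $v\in H_0^1(\Omega)$ and $-\Delta v=g\in L_2(\Omega)$. The unique solution satisfies

$$
u=\Pi z,\qquad z=-\partial_nq/\alpha,\qquad-\Delta q=y_d-y,\qquad q\in H_0^1(\Omega),
$$

see [2]. By the maximum principle, $y$ and $q$ are bounded. Switching functions and switching points are defined as before.

**Theorem 3.6.** *Let $\Omega$ be a bounded Lipschitz polygon and $\alpha>0$. Let $f,y_d,u_a,u_b$ be piecewise analytic with $\inf(u_b-u_a)>0$. Then (15) holds for the Dirichlet control problem, and its optimal control has only finitely many switching points.*

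*Proof.* Use the same coordinates, with $I=(0,\theta_0)$. Let $z_1,z_2$ and $u_1,u_2$ be the values of $\eta z$ and $\eta u$ on the two rays. Local $W^{2,4}$ estimates show that $q$ is bounded in $W^{2,4}((t,t+1)\times I)$, uniformly in $t\ge0$. Since $z=\pm e^t\partial_\theta q/(\alpha r_0)$, the functions $z_j$ satisfy (12) and are $O(e^t)$. In particular, $z_j\in\mathcal E_{-1}$.

Put $\lambda_n=n\pi/\theta_0$ and $e_n=\sqrt{2/\theta_0}\,\sin\lambda_n\theta$ for $n\ge1$. Let $Y_n(t)$ and $Q_n(t)$ be the coefficients of $Y=\eta y$ and $Q=\eta q$ in this basis. Test both equations with $\eta(t)\psi(t)e_n(\theta)$, where $\psi\in C_0^\infty(\mathbb R)$, and transform. This gives

$$
\begin{aligned}
(\lambda_n^2-s^2)\hat Y_n(s)&=e_n'(0)\hat u_1(s)-e_n'(\theta_0)\hat u_2(s)+\hat G_{1,n}(s)+s\hat G_{2,n}(s),\\
(\lambda_n^2-s^2)\hat Q_n(s)&=-r_0^2\hat Y_n(s-2)+\hat G_{3,n}(s),
\end{aligned}
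$$

with the elementary $L_2(I)$-valued functions

$$
G_1=\eta r^2f+\eta''y,\qquad G_2=2\eta'y,\qquad G_3=\eta r^2y_d-2\eta'\partial_tq-\eta''q.
$$

Let $\delta(s)=\min(1,\operatorname{dist}(s,\{\pm\lambda_n\}))$. The $\lambda_n$ are equidistant, so (18) implies

$$
\sum_n\frac{\lambda_n^2}{|\lambda_n^2-s^2|^2}\le\frac C{\delta(s)^2},\qquad\sup_n\frac{\langle s\rangle}{|\lambda_n^2-s^2|}\le\frac C{\delta(s)}.
$$

By Parseval's identity and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\|\hat Y(s)\|_{L_2(I)}&\le C\delta(s)^{-1}\sum_{i=1}^2\big(|\hat u_i(s)|+|\hat G_i(s)|\big),\\
\|\partial_\theta\hat Q(s)\|_{L_\infty(I)}&\le C\delta(s)^{-1}\big(\|\hat Y(s-2)\|_{L_2(I)}+|\hat G_3(s)|\big).
\end{aligned}
$$

The function $\hat z_j(s)$ is a constant multiple of a boundary value of $\partial_\theta\hat Q(s+1)$. With $\Lambda=\mathbb Z\cup\{\pm\lambda_n+1\}\cup\{\pm\lambda_n-1\}$, we obtain

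$$
|\hat z_j(s)|\le\frac C{d(s)^2}\Big(|\hat G_3(s+1)|+\sum_{i=1}^2\big(|\hat u_i(s-1)|+|\hat G_i(s-1)|\big)\Big). \tag{24}
$$

Suppose that $z_1,z_2\in\mathcal E_n$. Then $u_1,u_2\in\mathcal E_n$ by (6) and Lemma 3.2. The two series continue $\hat z_j$ to $\{\operatorname{Re}s<n+1\}$ with real poles, and (24) shows that the continuation is tame. By induction, $z_j\in\mathcal E_\infty$.

Let $w_l$ be as in the previous proof, and put $B(\sigma)=\sum_j[z_j]_\sigma+\sum_l[w_l]_\sigma$. Then (6), (11) and (24) give (14), and Proposition 3.3 applies. □

For piecewise analytic data, the two theorems also verify the structural hypotheses of the h-version. Only a bounded number of boundary elements contain a switching point, so their union has measure $O(h)$.

**Remark 3.7.** Analyticity cannot be replaced by smoothness. Let $\Omega=(0,1)^2$ and $\Gamma_D=\emptyset$, and let $\Gamma_C$ be the bottom side. Take $D=c=\omega=1$, $c_\Sigma=f_\Sigma=\omega_\Sigma=0$, $u_a=-1$ and $u_b=0$.

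Let $\varphi$ be a sum of smooth bumps with disjoint supports and alternating signs that accumulate at $1/2$. Choose their heights so small that $|\varphi|<1$ and that $\varphi$ and $\min(\varphi,0)$ belong to $C_0^\infty(0,1)$. Then

$$
q=\alpha\varphi(x_1),\qquad u=\min(\varphi,0),\qquad y=\tfrac12u(x_1)(1-x_2)^2
$$

solve (4), (5) for the smooth data $f=-\Delta y+y$ and $y_d=y-\Delta q+q$. The active set has infinitely many components.

## 4 Galerkin discretization

We return to (1)–(3) under Assumption 2.1. Let $\mathcal T$ be a conforming refinement of $\mathcal T_0$ by newest vertex bisection. These meshes are uniformly shape regular. Denote by $\mathbb Y(\mathcal T,p)$ the space of functions in $\mathbb Y$ that are polynomials of degree at most $p$ on each triangle.

We use the variational discretization [14]. For $\mathbb Y_N=\mathbb Y(\mathcal T,p)$, it reads: Find $y_N,q_N\in\mathbb Y_N$ such that, with $u_N=\Pi(q_N/\alpha)$,

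$$
\mathfrak a(y_N,v)=F(v)+\langle u_N,v\rangle_C,\qquad\mathfrak a(q_N,v)=F_d(v)-\mathfrak m(y_N,v)\qquad\forall v\in\mathbb Y_N. \tag{25}
$$

This is the optimality system of a strongly convex problem and has a unique solution. The following estimate is standard.

**Lemma 4.1.** *With a constant independent of $\mathbb Y_N$,*

$$
\|y-y_N\|_{H^1}+\|q-q_N\|_{H^1}\le C\Big(\inf_{v\in\mathbb Y_N}\|y-v\|_{H^1}+\inf_{v\in\mathbb Y_N}\|q-v\|_{H^1}\Big).
$$

*Proof.* Let $y_R,q_R$ be the Ritz projections of $y,q$. For $v\in\mathbb Y_N$,

$$
\mathfrak a(y_N-y_R,v)=\langle u_N-u,v\rangle_C,\qquad\mathfrak a(q_N-q_R,v)=\mathfrak m(y-y_N,v).
$$

Since $\Pi$ is the projection onto a convex set,

$$
\alpha\|u_N-u\|_C^2\le\langle q_N-q,u_N-u\rangle_C=\mathfrak m(y-y_N,y_N-y_R)+\langle q_R-q,u_N-u\rangle_C .
$$

The first term on the right is at most $\frac14\mathfrak m(y-y_R,y-y_R)$. This bounds $\|u_N-u\|_C$. The two displayed equations then bound $y_N-y_R$ and $q_N-q_R$. □

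The next lemma is the usual hp-approximation result. We need it uniformly in the position of the breakpoints, which need not be mesh nodes.

**Lemma 4.2.** *Let $\ell$ be a labeling. Assume that every triangle of $\mathcal T$ containing a point of $X=X(\ell)$ has diameter at most $\epsilon$. Then, for $v\in\{y^\ell,q^\ell\}$,*

$$
\inf_{v_N\in\mathbb Y(\mathcal T,p)}\|v-v_N\|_{H^1}\le C\big(\#X\,\epsilon^{1-2/\beta}+\#\mathcal T\,e^{-\mu p}\big).
$$

*The constants do not depend on $\ell$, $\mathcal T$, $p$ or $\epsilon$.*

*Proof.* Touching triangles have comparable diameters $h_K$. A triangle that does not touch $K$ has distance at least $h_K/C$ from $K$. Hence

$$
h_K\le C(\epsilon+\operatorname{dist}(K,X))\qquad\text{for all }K\in\mathcal T. \tag{26}
$$

Let $I_1$ be the piecewise linear nodal interpolation. Let $\psi$ be the continuous piecewise linear function that vanishes at the nodes of all triangles with $\operatorname{dist}(K,X)\le\epsilon$ and equals one at the other nodes. Put

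$$
\tilde v=I_1v+\psi\,(v-I_1v)\in\mathbb Y .
$$

By scaling,

$$
\|v-\tilde v\|_{H^1(K)}\le C|K|^{1/2-1/\beta}\|\nabla v\|_{L_\beta(K)} .
$$

The difference vanishes except on triangles that lie within distance $C\epsilon$ of $X$. So (8) and Hölder's inequality give $\|v-\tilde v\|_{H^1}\le C\,\#X\,\epsilon^{1-2/\beta}$.

By (8) and (26), the $k$-th derivatives of the pullback of $\tilde v|_K$ to the reference triangle are bounded by $C^{k+1}k!$, uniformly in $K$. Such a function is approximated in $H^2$ by polynomials of degree $p$ with error $Ce^{-\mu p}$, see [20, Section 3.2].

Now apply the projection that interpolates at the vertices, takes the $H^1$-best approximation on each edge with these end values, and then the $H^1$-best approximation on the triangle with this trace. It is bounded from $H^2$ to $H^1$ uniformly in $p$. Indeed, continuous piecewise polynomial traces have polynomial liftings of the same degree that are uniformly bounded from $H^{1/2}$ to $H^1$ [6]. The local projections join to a function in $\mathbb Y(\mathcal T,p)$. Its distance from $\tilde v$ in $H^1(K)$ is at most $Ce^{-\mu p}$ for each $K$. □

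## 5 The adaptive hp-method

### 5.1 The algorithm

A discrete control may have many spurious switching points, and the true number is unknown. The algorithm therefore tries each number $M$ of breakpoints and assigns about $p/M^3$ refinement steps to it.

**Algorithm 5.1.** Put $\mathcal T_1=\mathcal T_0$. For $p=1,2,\dots$:

1. **Solve.** Compute $y_p,q_p\in\mathbb Y(\mathcal T_p,p)$ that solve (25) exactly or up to an $H^1$ error $O(e^{-p})$. Put $z_p=q_p/\alpha$ and $u_p=\Pi z_p$.
2. **Select.** Split each mesh edge in $\Gamma_C$ at the isolated zeros of $z_p-u_a$ and $z_p-u_b$ on that edge. For each $M\ge1$ with $M^3\le p$, let $\ell_M$ minimize
$$
\|u_p-u[\ell,z_p]\|_C^2 \tag{27}
$$
among all labelings that are constant on the resulting intervals and have at most $M$ breakpoints.
3. **Refine.** Build $\mathcal T_{p+1}$ from $\mathcal T_0$ in $p$ rounds. In round $k$, mark each triangle that contains a point of some $X(\ell_M)$ with $kM^3\le p$. Bisect the marked triangles and restore conformity.

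Step 2 produces finitely many intervals, because the functions involved are analytic on each closed mesh edge. The functional (27) is a sum over these intervals. Dynamic programming finds a minimizer with $O(M)$ additions and comparisons per interval.

### 5.2 Final error estimates

**Theorem 5.2.** *Let Assumption 2.1 hold, and let $N=\dim\mathbb Y(\mathcal T_p,p)$. There are constants $C,\mu,\mu'>0$, independent of $p$, such that $N\le Cp^3$ and the iterates of Algorithm 5.1 satisfy*

$$
\|u-u_p\|_{L_2(\Gamma_C)}+\|y-y_p\|_{H^1(\Omega)}+\|q-q_p\|_{H^1(\Omega)}\le Ce^{-\mu p}\le C\exp(-\mu'N^{1/3}).
$$

*Proof.*

1. **The number of unknowns.** Each point lies in a bounded number of triangles. So the total number of triangles marked in Step 3 is at most
$$
C\sum_{M\ge1}(M+\#\mathcal T_0)\,\frac p{M^3}\le Cp .
$$
   For newest vertex bisection, the number of new triangles is bounded by a constant times the total number of marked ones [16]. Hence $\#\mathcal T_{p+1}\le Cp$, and $N\le Cp^3$.

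2. **A good labeling is selected.** Put $e_p=\|y-y_p\|_{H^1}+\|q-q_p\|_{H^1}$. Then
$$
\|u-u_p\|_C\le\|z-z_p\|_C\le Ce_p .
$$
   The spaces $\mathbb Y(\mathcal T_0,p)\subset\mathbb Y(\mathcal T_p,p)$ increase with $p$ and have a dense union in $\mathbb Y$. So $e_p\to0$ by Lemma 4.1.

   Let the labeling $\ell^*$ of Corollary 3.5 have $M^*$ breakpoints. Fix $M=2M^*+1$, and let $p\ge M^3$ be so large that $e_p\le1$. We have
$$
\|u_p-u[\ell^*,z_p]\|_C\le2\|z-z_p\|_C .
$$
   On each interval of Step 2, some label contributes zero to (27). Substitute this label on every interval that has a breakpoint of $\ell^*$ in its interior. The new labeling is admissible, has at most $2M^*$ breakpoints and does not increase (27). Therefore $\ell=\ell_M$ and $\phi=u-u[\ell,z]$ satisfy
$$
\|\phi\|_C\le\|u-u_p\|_C+\|u_p-u[\ell,z_p]\|_C+\|z_p-z\|_C\le Ce_p. \tag{28}
$$

3. **The error of the labeling is of higher order.** As in the analysis of active set methods [13], we pass to a weaker norm. Wherever $\phi\ne0$, its modulus equals $|w_a|$, $|w_b|$ or $u_b-u_a$. By (22), (28) and Chebyshev's inequality,
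$$
\operatorname{meas}\{\phi\ne0\}\le C\tau^\kappa+C\tau^{-2}e_p^2\qquad\text{for all }\tau>0.
$$
   Choose $\tau=e_p^{1/2}$; the case $e_p=0$ is trivial. Hölder's inequality gives
$$
\|\phi\|_{L_{4/3}(\Gamma_C)}\le\operatorname{meas}\{\phi\ne0\}^{1/4}\,\|\phi\|_C\le Ce_p^{1+\kappa/8}.
$$
   By (7), the $H^1$ distance between $(y,q)$ and $(y^\ell,q^\ell)$ is at most $Ce_p^{1+\kappa/8}$.

4. **The recursion.** Every triangle of $\mathcal T_{p+1}$ that contains a point of $X(\ell)$ results from at least $\lfloor p/M^3\rfloor$ bisections. Its diameter is thus at most $C2^{-p/(2M^3)}$. Since $M$ is fixed and $\#\mathcal T_{p+1}\le Cp$, Lemma 4.2 approximates $y^\ell$ and $q^\ell$ in $\mathbb Y(\mathcal T_{p+1},p+1)$ with error $Ce^{-\mu p}$, for some $\mu\in(0,1]$. Lemma 4.1 now yields
$$
e_{p+1}\le Ce_p^{1+\kappa/8}+Ce^{-\mu p}.
$$
   As $e_p\to0$, we have $e_{p+1}\le\frac12e^{-\mu}e_p+Ce^{-\mu p}$ for all large $p$. Hence $e^{\mu p}e_p$ is bounded. □

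**Corollary 5.3.** *Let Assumption 2.1 hold with piecewise polynomial coefficients and data. Count arithmetic operations, comparisons, and computations of the real zeros of univariate polynomials of degree $O(\log(1/\varepsilon))$. Then an approximation with error at most $\varepsilon\in(0,\frac12)$ in the norms of Theorem 5.2 can be computed with $O(\log^3(1/\varepsilon))$ unknowns and a number of operations polynomial in $\log(1/\varepsilon)$.*

*Proof.* By Theorem 5.2, it suffices to run the algorithm up to $p=O(\log(1/\varepsilon))$. Steps 2 and 3 have a cost polynomial in $p$. It remains to realize Step 1.

For a control $g$, let $Z(g)$ be its discrete adjoint state divided by $\alpha$. On $\Gamma_C$ we have $Z(g)=Z(0)-Tg$, where $T$ is selfadjoint, positive semidefinite and bounded on $L_2(\Gamma_C)$ uniformly in $p$. Starting from $\zeta=Z(0)$, iterate

$$
\zeta\leftarrow\zeta+p^{-1}\big(Z(\Pi\zeta)-\zeta\big).
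$$

On $\Gamma_C$, the iterates have the form $\zeta=Z(0)-T^{1/2}\xi$, where $\xi$ starts at zero and is updated by

$$
\xi\leftarrow\xi-p^{-1}\Psi(\xi),\qquad\Psi(\xi)=\xi-T^{1/2}\,\Pi\big(Z(0)-T^{1/2}\xi\big).
$$

The map $\Psi$ is strongly monotone with constant $1$ and Lipschitz continuous with constant $1+\|T\|$. Moreover, $\Psi(0)$ is bounded uniformly in $p$. For $p\ge(1+\|T\|)^2$, the update is therefore a contraction with factor at most $1-1/(2p)$. Its fixed point gives the solution of (25).

After $2p^2$ iterations, the discrete state and adjoint state of $\Pi\zeta$ have the accuracy $O(e^{-p})$. Each iteration requires two linear solves of size $O(p^3)$ and the integration of piecewise polynomials between the zeros of $\zeta-u_a$ and $\zeta-u_b$. This cost is polynomial in $p$. □

**Remark 5.4.** The proofs give no explicit bound for the number of switching points. The rate in Theorem 5.2 depends on this number, and no robustness as $\alpha\to0$ is claimed. Lemma 3.2 relies on real singular exponents, so the argument does not cover systems with oscillating corner singularities. Three-dimensional domains and semilinear state equations are not treated either.
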